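# UNIFORM SUBDIFFERENTIABILITY IN ASPLUND SPACES WITHOUT THE MEAN VALUE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penot proved that the Fréchet subgradients of a lower semicontinuous function on an Asplund space satisfy their defining inequality uniformly near a point exactly when the subdifferential is semimonotone near that point. We give a short proof which uses Ekeland's principle once, the fuzzy sum rule once, and no mean value theorem. The argument also yields the version localized in the subjet. If uniform subdifferentiability is to include the existence of subgradients at all nearby points, the function must in addition be finite near the point, and we show that this suffices.

**Key words:** *Asplund space, barrier, Fréchet subdifferential, semimonotonicity, subjet, uniform subdifferentiability*

**Mathematics Subject Classification:** *49J52, 46N10, 47H05*

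## 1 Introduction

Convexity of a function can be read from the monotonicity of its subdifferential ([1]), and similar results hold for several weakened forms of convexity ([2], [9], [10]). The central characterization in Penot's paper [11] is of this kind: on an Asplund space, uniform subdifferentiability around a point amounts to semimonotonicity of the subdifferential around that point ([11, Thm 5.3]). Our aim is to simplify its proof.

The argument in [11] rests on a form of Zagrodny's approximate mean value theorem [12], quoted there as Lemma 5.2. The usual proof of that theorem minimizes the function on a segment and penalizes the distance to the segment with a sequence of weights. For each weight it applies Ekeland's principle and the fuzzy sum rule. The resulting subgradients are taken at points off the segment and need not be bounded, so two asymptotic estimates have to be established and then combined.

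For exact monotonicity a more direct route is known. Jules and Lassonde [7] proved a subdifferential test for optimality of Minty type, and Ivanov and Zlateva obtained it without Zagrodny's theorem, first for convex functions [5] and then in general [6, Thm 6]. The paper [6] is the closest to ours. We take from it the idea of adding a convex barrier and evaluating its subgradient inequality at the center. There the barrier is built on a tube around a segment, and a sequence of applications of Ekeland's principle, followed by a diagonal choice, gives a minimizing sequence converging to the center.

We add two observations. First, the defect of monotonicity can be absorbed into the barrier. Second, if one adds the cone $2\eta\|\cdot\|$ and applies Ekeland's principle with constant $\eta$, the point obtained can only be the center itself. Thus no segment, minimizing sequence or diagonal choice is needed, and the proof reduces to the single chain of inequalities (3.2).

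The whole proof consists of Lemma 3.1 and Theorem 3.2. Section 4 settles a nonemptiness clause which occurs in the definition in [11] but not in the proof given there. Section 5 obtains by the same method the qualitative form [11, Thm 5.1] of a theorem of Ngai and Théra [10].

## 2 Preliminaries

Throughout, $X$ is an Asplund space, $B(x,r)$ is an open ball, and functions take their values in $\mathbb{R}\cup\{+\infty\}$. We abbreviate lower semicontinuous as l.s.c. For $x\in\operatorname{dom}f$, the *Fréchet subdifferential* $\partial f(x)$ consists of those $x^*\in X^*$ such that for each $\varepsilon>0$ there is $\delta>0$ with

$$\langle x^*,y-x\rangle\le f(y)-f(x)+\varepsilon\|y-x\|\qquad\forall y\in B(x,\delta).\tag{2.1}$$

It is empty outside $\operatorname{dom}f$. For convex functions it is the subdifferential of convex analysis.

We call a subset $G$ of the graph of $\partial f$ *uniform* if, for each $\varepsilon>0$, one $\delta$ serves in (2.1) for all $(x,x^*)\in G$. As in [11], $G$ is *semimonotone* if there is a modulus $\mu$ (a function $\mathbb{R}_+\to[0,+\infty]$, null and continuous at $0$) such that

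$$\langle x^*-y^*,y-x\rangle\le\mu(\|y-x\|)\,\|y-x\|\qquad\forall (x,x^*),(y,y^*)\in G.$$

Equivalently, for each $\varepsilon>0$ there is $\delta>0$ such that

$$\langle x^*-y^*,y-x\rangle\le\varepsilon\|y-x\|\quad\text{whenever }(x,x^*),(y,y^*)\in G,\ \|y-x\|<\delta.\tag{2.2}$$

Indeed, given (2.2), let $\mu(t)$ be the supremum of $0$ and of the quotients $\langle x^*-y^*,y-x\rangle/\|y-x\|$ with $0<\|y-x\|\le t$. This also shows that $\mu$ can be taken nondecreasing.

We use two standard tools.

**Ekeland's principle** ([3]). *Let $h$ be l.s.c. and bounded below on $X$, let $y\in\operatorname{dom}h$ and let $\eta>0$. Then there is a point $v$ with $h(v)\le h(y)$ which minimizes $h+\eta\|\cdot-v\|$.*

**Fuzzy sum rule** ([4], [8, Thm 2.33]). *Let $g$ be l.s.c. and finite at $v$, let $q$ be Lipschitzian around $v$, and suppose $v$ is a local minimizer of $g+q$. Then there are $z_n\to v$, $u_n\to v$, $z_n^*\in\partial g(z_n)$ and $u_n^*\in\partial q(u_n)$ such that $g(z_n)\to g(v)$ and $\|z_n^*+u_n^*\|\to0$.*

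By a *barrier* on $B(0,r)$ we mean a continuous convex function $p:B(0,r)\to\mathbb{R}_+$ such that $p(0)=0$ and $p(z)\to+\infty$ as $\|z\|\to r$. It is locally Lipschitzian on the ball. We extend it by $+\infty$, which makes it convex and l.s.c. on $X$. An example is

$$k_r(z):=\frac{\|z\|^2}{r-\|z\|},$$

since the derivative $r^2(r-t)^{-2}-1$ of $t^2/(r-t)$ is nonnegative and increasing on $[0,r)$.

## 3 The Subdifferential Characterization

The following comparison lemma turns a bound on subgradients into the same bound on values.

**Lemma 3.1.** *Let $g$ be l.s.c. on $X$ and bounded below on $B:=B(0,r)$, with $g(0)=0$. Let $p$ be a barrier on $B$ such that*

$$-\langle z^*,z\rangle\le p(z)\qquad\forall z\in B,\ \forall z^*\in\partial g(z).\tag{3.1}$$

*Then $-g\le p$ on $B$.*

*Proof.* Otherwise, for small $\eta>0$, the function $h:=g+p+2\eta\|\cdot\|$ takes a negative value. It is l.s.c. and bounded below, so Ekeland's principle gives a point $v$ with $h(v)<0$ which minimizes $g+q$, where

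$$q:=p+2\eta\|\cdot\|+\eta\|\cdot-v\|.$$

Since $h(v)<0$, we have $v\in B$ and $v\ne0$. The function $q$ is convex, and it is Lipschitzian around $v$.

Take $z_n,u_n,z_n^*,u_n^*$ from the fuzzy sum rule. The sequence $(u_n^*)$ is bounded, so

$$\langle u_n^*,u_n\rangle+\langle z_n^*,z_n\rangle=\langle u_n^*,u_n-z_n\rangle+\langle u_n^*+z_n^*,z_n\rangle\to0.$$

Convexity gives $q(u_n)-q(0)\le\langle u_n^*,u_n\rangle$. By (3.1) and the continuity of $p$ and $q$ at $v$,

$$p(v)+\eta\|v\|=q(v)-q(0)\le\liminf_n\,\langle u_n^*,u_n\rangle=\liminf_n\,\langle -z_n^*,z_n\rangle\le p(v).\tag{3.2}$$

Hence $v=0$, a contradiction. $\square$

For $\overline x\in\operatorname{dom}f$ and $\rho>0$, put

$$G_\rho:=\{(x,x^*):x\in B(\overline x,\rho),\ x^*\in\partial f(x)\}.$$

**Theorem 3.2** (Penot [11, Thm 5.3]). *Let $f$ be l.s.c. on the Asplund space $X$ and finite at $\overline x$. The following assertions are equivalent:*

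(a) *$G_\rho$ is uniform for some $\rho>0$;*

(b) *$G_\rho$ is semimonotone for some $\rho>0$.*

*Proof.* (a)⇒(b) Adding the inequalities (2.1) for $(x,x^*)$ and for $(y,y^*)$ gives (2.2) with $2\varepsilon$ in place of $\varepsilon$.

(b)⇒(a) Since $f$ is l.s.c., we may shrink $\rho$ so that $f$ is bounded below on $B(\overline x,\rho)$. Given $\varepsilon>0$, take $\delta\le\rho/2$ as in (2.2) for $G_\rho$. For $(x,x^*)\in G_{\rho/2}$, set

$$g(z):=f(x+z)-f(x)-\langle x^*,z\rangle.\tag{3.3}$$

Then $g$ is bounded below on $B(0,\delta)$ and $\partial g(z)=\partial f(x+z)-x^*$. Thus (2.2) gives $-\langle z^*,z\rangle\le\varepsilon\|z\|$ for $z\in B(0,\delta)$ and $z^*\in\partial g(z)$. For every $t>0$, Lemma 3.1 yields $-g\le\varepsilon\|\cdot\|+tk_\delta$ on $B(0,\delta)$. Letting $t\to0$, we obtain (2.1). Hence $G_{\rho/2}$ is uniform. $\square$

**Remarks.** (a) The pair $(x,x^*)$ stays fixed throughout the argument. Taking $x=\overline x$, we therefore also obtain [11, Prop. 5.4]: if (2.2) is assumed only for $x=\overline x$, then $\{\overline x\}\times\partial f(\overline x)$ is uniform.

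(b) The two quoted tools serve only as substitutes for the existence of a minimizer and for Fermat's rule. In a Euclidean space both can be dropped. With $p:=\varepsilon\|\cdot\|+tk_\delta$ and $q:=p+\eta\|\cdot\|$, the function $g+q$ attains its minimum at some $v$. If $v\neq0$, then $-\nabla q(v)\in\partial g(v)$, whence $q(v)\le\langle\nabla q(v),v\rangle\le p(v)$, which is absurd.

## 4 Nonemptiness of the Subdifferential

Theorem 3.2 is the equivalence established in [11]. Read literally, however, [11, Def. 3.1 (g), (h)] calls $f$ uniformly subdifferentiable around $\overline x$ when assertion (a) holds and, in addition, $\partial f(x)\neq\emptyset$ for all $x$ near $\overline x$. This extra clause does not follow from (b).

**Example.** Let $f$ be the indicator function of $\mathbb{R}_+$ in $\mathbb{R}$ and let $\overline x=0$. Then $\partial f$ is monotone and $\partial f(0)\ne\emptyset$, but $\partial f(x)=\emptyset$ for $x<0$.

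The clause plainly forces $f$ to be finite near $\overline x$. We show that nothing more is needed, using the classical argument for the local boundedness of monotone operators (see [13, Chap. 26]).

**Proposition 4.1.** *Let $f$ be l.s.c. on $X$ and finite at $\overline x$. The following assertions are equivalent:*

(a) *for some $\rho>0$, $G_\rho$ is uniform and $\partial f(x)\ne\emptyset$ for all $x\in B(\overline x,\rho)$;*

(b) *for some $\rho>0$, $G_\rho$ is semimonotone and $f$ is finite on $B(\overline x,\rho)$.*

*Proof.* By Theorem 3.2, it suffices to show that $\partial f(x)\neq\emptyset$ for $x\in B(\overline x,\rho)$ when $G_\rho$ is uniform and $f$ is finite on that ball.

For every small $r>0$, Ekeland's principle and the sum rule, applied to $f+k_r(\cdot-x)$, give a point of $B(x,r)$ at which $\partial f$ is nonempty. So there are $(x_n,x_n^*)\in G_\rho$ with $x_n\to x$.

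Let $\delta$ correspond to $\varepsilon=1$ in (2.1). Choose $r<\delta/2$ and $m\in\mathbb{R}$ such that $m\le f<+\infty$ on $B(x,r)$. We may assume that all $x_n$ lie in this ball. Put $a_n:=1+\|x_n^*\|\,\|x_n-x\|$. For $\|u\|<r$,

$$\langle x_n^*,u\rangle=\langle x_n^*,x+u-x_n\rangle+\langle x_n^*,x_n-x\rangle\le f(x+u)-m+\delta+a_n.$$

Hence $(x_n^*/a_n)$ is pointwise bounded, and the Banach–Steinhaus theorem gives a constant $C$ with $\|x_n^*\|\le C+C\|x_n^*\|\,\|x_n-x\|$. Since $x_n\to x$, the sequence $(x_n^*)$ is bounded. Let $x^*$ be a weak* cluster point of it.

Now let $\varepsilon>0$ be arbitrary, with its uniform $\delta$, and let $y\in B(x,\delta)$. Then $y\in B(x_n,\delta)$ for large $n$, so (2.1) and the lower semicontinuity of $f$ give

$$\langle x^*,y-x\rangle\le\limsup_n\,\langle x_n^*,y-x_n\rangle\le f(y)-f(x)+\varepsilon\|y-x\|.$$

Thus $x^*\in\partial f(x)$. $\square$

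## 5 Localization in the Subjet

The proof of Lemma 3.1 uses (3.1) only at the pairs $(z_n,z_n^*)$ with $n$ large. At these pairs both the values and the subgradients are under control. This lets us localize in the *subjet* of $f$, the set of triples $(x,x^*,f(x))$ with $x^*\in\partial f(x)$. For $\overline x^*\in\partial f(\overline x)$, put

$$M_\rho:=\{(x,x^*)\in G_\rho:\ \|x^*-\overline x^*\|<\rho,\ |f(x)-f(\overline x)|<\rho\}.$$

The next result is stated without proof in [11, Thm 5.1], as a qualitative form of [10, Thm 4].

**Theorem 5.1** (Ngai and Théra). *Let $f$ be l.s.c. on the Asplund space $X$ and let $\overline x^*\in\partial f(\overline x)$. The following assertions are equivalent:*

(a) *$M_\rho$ is uniform for some $\rho>0$;*

(b) *$M_\rho$ is semimonotone for some $\rho>0$.*

*Proof.* (a)⇒(b) follows by addition, as before.

(b)⇒(a) Translating and subtracting a continuous affine function preserves (2.1) and (2.2), and it moves the subjet by a homeomorphism. So we may assume $\overline x=0$, $\overline x^*=0$ and $f(0)=0$.

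Let $\mu$ be a nondecreasing modulus for $M_\rho$ and let $c:=\rho/8$. Since $0\in\partial f(0)$, there is a positive $r<\min(1,\rho/2)$ such that $\mu(2r)\le c$ and $f\ge-cr/4$ on $B(0,2r)$. Define a barrier on $B(0,r)$ by

$$p(z):=\int_0^{2\|z\|}\mu(s)\,ds+c\,k_r(z).$$

It satisfies $p(z)\ge\mu(\|z\|)\|z\|$, and $p(z)/\|z\|\to0$ as $z\to0$. It is Lipschitzian with rate $2c+3c=5c$ on $B(0,r/2)$, and $p\ge cr/2$ outside $B(0,r/2)$.

Let $\sigma:=\min(r,cr/8)$, let $(x,x^*)\in M_\sigma$, and define $g$ by (3.3). For $z\in B(0,r)$ we have

$$|g(z)-f(x+z)|<2\sigma\le cr/4,\qquad\text{hence}\qquad g(z)>-cr/2.$$

Suppose $g+p$ takes a negative value. Construct $v$, $q$, $z_n$, $z_n^*$ as in the proof of Lemma 3.1, with $\eta\le c/3$. From $g(v)+p(v)<0$ we get $|g(v)|<cr/2$ and $p(v)<cr/2$. Therefore $\|v\|<r/2$, and $q$ is Lipschitzian with rate $6c$ around $v$. Recalling that $g(z_n)\to g(v)$, we find for large $n$

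$$\|x+z_n\|<2r<\rho,\qquad\|x^*+z_n^*\|<\sigma+7c<\rho,\qquad|f(x+z_n)|<3cr/4<\rho.$$

So $(x+z_n,x^*+z_n^*)$ belongs to $M_\rho$, as does $(x,x^*)$. Semimonotonicity gives $-\langle z_n^*,z_n\rangle\le p(z_n)$, and (3.2) yields the same contradiction as before.

Thus $-g\le p$ on $B(0,r)$. Since $p$ does not depend on $(x,x^*)$ and $p(z)/\|z\|\to0$, the set $M_\sigma$ is uniform. $\square$
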